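# Predicting Markov Chains with Increasingly Weighted Averaging: The Optimal Dependence on the Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Predicting the next state of a stationary Markov chain is a basic problem of learning from dependent data. For $k\ge3$ states and $n$ observations, the minimax Kullback–Leibler risk is known to be of order $(k^2/n)\log(n/k^2)$ without a mixing assumption. It is known to fall to $k^2/n$ for reversible chains with a large spectral gap $\gamma$, under conditions that require at least $\gamma\gtrsim1/k$. The rate between these two regimes has remained undetermined. We prove that, for $3\le k\le\sqrt n$ and $\gamma\le1/2$, it is
$$\Theta\!\left(\frac{k^2}{n}\log\Big(e+\frac{\min\{n,1/\gamma\}}{k^2}\Big)\right).$$
Thus the gap enters only through a logarithm, and the threshold for the parametric rate is $\gamma\asymp1/k^2$. Our predictor averages smoothed frequency estimates over windows of length $t=1,\dots,n$ with weights proportional to $t^\alpha$, a scheme borrowed from stochastic gradient descent. It does not need to know $\gamma$, and its guarantee does not need reversibility. We also determine the rate for chains of every fixed higher order.

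## 1 Introduction

Let $X_1,\dots,X_n$ be a trajectory of a stationary Markov chain on $[k]=\{1,\dots,k\}$ with unknown transition matrix $P$. A predictor maps the trajectory to a distribution $\widehat M$ for the next state. Its risk is
$$\mathrm{Risk}_n(\widehat M,P)=E\big[\mathrm{KL}\big(P(X_n,\cdot)\,\|\,\widehat M\big)\big].\tag{1}$$
The model has about $k^2$ parameters, which suggests a risk of order $k^2/n$. Dependence makes the problem harder, because the chain may have only just entered a region that it has never visited before.

Han, Jana and Wu (2023) showed that the minimax value of (1) is of order $(k^2/n)\log(n/k^2)$ for $3\le k\le c\sqrt n$. To measure the effect of memory, they restricted the problem to reversible chains with absolute spectral gap at least $\gamma$. They found the exact rate for two states. For more states they gave sufficient conditions for the parametric rate $k^2/n$, the weakest of which asks for $\gamma\gtrsim\log^2(n+k)/k$. To our knowledge, two questions have remained open for every $k\ge3$. How does the risk depend on $\gamma$? How small can $\gamma$ be before the parametric rate is lost?

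The predictor that attains their gap-free rate is a *uniform* average of $n$ estimates, the $t$-th of which uses the last $t$ observations. Its logarithm comes from the sum $\sum_t1/t$. The same sum appears when the iterates of stochastic gradient descent (SGD) are averaged uniformly on a strongly convex objective. Guo, Yan and Yang (2020) showed that polynomially increased weighted averaging (PIWA), with weights $t^\alpha$, removes that logarithm for every $\alpha>0$.

In this paper we apply PIWA to the window length and answer both questions. The logarithm cannot disappear entirely here. The weights follow the clock, whereas the estimation error follows the number of visits to a state, and visits can arrive in bursts. We show that PIWA removes the harmonic sum except for the part generated within one burst. This gives a risk bound for every irreducible chain in terms of its hitting times. We then show that a gap $\gamma$ limits the burst size of a typical transition to $O(1+1/(\gamma k^2))$. A matching lower bound holds already for reversible chains. Finally, we extend both bounds to higher-order chains, where the threshold is again $1/k^2$.

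## 2 Related work

Falahatgar, Orlitsky, Pichapati and Suresh (2016) proved that the minimax risk for two states is $\Theta(\log\log n/n)$. Hao, Orlitsky and Pichapati (2018) studied larger alphabets.

The closest work is Han, Jana and Wu (2023). For reversible two-state chains with absolute gap at least $\gamma$, they obtained the rate $n^{-1}\max\{1,\log\log\min\{n,1/\gamma\}\}$. For general $k$, they proved that the add-one estimator has risk $O(k^2/n)$ on reversible chains in two cases:

- $\gamma\gtrsim(\log k/k)^{1/4}$;
- $k\gtrsim(\log n)^6$ and $\gamma\gtrsim\log^2(n+k)/k$.

They also found the gap-free rate for higher-order chains. We take two ideas from their paper. The first is averaging over windows and invoking stationarity, which adapts the argument of Yang and Barron (1999). The second is the shape of the hard instance, a symmetric block attached to a sticky state. Han, Jiang and Wu (2024) extended the gap-free approach to hidden Markov and renewal processes.

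In optimization, non-uniform averages that avoid a logarithmic loss go back to Rakhlin, Shamir and Sridharan (2012), Lacoste-Julien, Schmidt and Bach (2012), and Shamir and Zhang (2013). We use the family $t^\alpha$ analyzed by Guo, Yan and Yang (2020). As in their strongly convex bound, our constant grows both as $\alpha\to0$ and as $\alpha\to\infty$.

The estimate on each window is the smoothing rule of Witten and Bell (1991). Smoothing that adapts to the number of distinct symbols has been analyzed for independent data, for example by Mourtada (2025). We need a version that tolerates random weights correlated with the sample, and we prove it below. For non-reversible chains we use the gap of Chatterjee (2023). Our bound on the variance of mean hitting times extends a classical Poincaré argument for reversible chains (see Aldous and Fill, 2002).

## 3 Preliminaries

Logarithms are natural, and $\|Y\|_p=(E|Y|^p)^{1/p}$ for a random variable $Y$. Let $P$ be irreducible on a finite set, with stationary law $\pi$. We write $\langle\cdot,\cdot\rangle_\pi$ and $\|\cdot\|_\pi$ for the inner product and norm of $L^2(\pi)$.

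**Definition 1** (Chatterjee, 2023). The spectral gap of $P$ is
$$\gamma(P)=\inf\{\|(I-P)f\|_\pi:\ \pi(f)=0,\ \|f\|_\pi=1\}.$$

If $P$ is reversible with eigenvalues $1=\lambda_1>\lambda_2\ge\cdots$, then $\gamma(P)=1-\lambda_2$. This is at least the absolute gap $1-\max_{j\ge2}|\lambda_j|$.

For general $P$, let $\|P^t\|_0$ be the norm of $P^t$ on mean-zero functions. Since $\|(I-P^t)f\|_\pi\le t\|(I-P)f\|_\pi$, we have
$$\gamma(P)\ge(1-\|P^t\|_0)/t\qquad\text{for all }t\ge1.\tag{2}$$
In particular, $\gamma(P)$ is at least half the pseudo-spectral gap $\max_t(1-\|P^t\|_0^2)/t$ of Paulin (2015). Our upper bounds therefore apply under any of these notions.

Let $g_i(j)$ be the expected number of steps needed to reach $i$ from $j$, with $g_i(i)=0$. Put $H_i=\sum_j\pi_jg_i(j)$. By Kac's formula the mean return time to $i$ is $1/\pi_i$, so
$$\sum_jP_{ij}\,g_i(j)=1/\pi_i-1.\tag{3}$$

The lower bounds use two standard inequalities. The first is
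$$\mathrm{KL}(p\|q)\ge\sum_y\big(\sqrt{p(y)}-\sqrt{q(y)}\big)^2.\tag{4}$$
The second is the van Trees inequality (Gill and Levit, 1995). Let a scalar $\theta$ have a smooth prior density $\mu$ on a compact interval, vanishing at the endpoints. Let the observation take finitely many values, with positive probabilities that are smooth in $\theta$, and let $\mathcal I(\theta)$ be its Fisher information. Then every estimator satisfies
$$E(\hat\theta-\theta)^2\ge\Big(E\,\mathcal I(\theta)+\int(\mu')^2/\mu\Big)^{-1}.\tag{5}$$

## 4 Main Theoretical Results

We treat chains of all orders together through the following assumption.

**Assumption 1.**
(i) $(X_t)$ is a stationary irreducible Markov chain with at most $K$ states.
(ii) Each state comes with a known list of $k$ candidates that contains all its possible successors.

A first-order chain on $[k]$ corresponds to $K=k$.

Consider $m\ge1$ symbols from a list of size $k$, with counts $N_j$ and with $s$ distinct values. Their Witten–Bell estimate is
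$$q(j)=\frac{N_j+s/k}{m+s}.\tag{6}$$
For $m=0$ we set $q(j)=1/k$.

> **Algorithm 1** WB-PIWA$(X_1,\dots,X_n;\alpha)$
>
> **for** $t=1,\dots,n$ **do**
> &emsp;Collect the successors $X_{u+1}$ over all $u$ with $n-t+1\le u<n$ and $X_u=X_n$.
> &emsp;Let $M_t$ be the estimate (6) computed from them.
> **end for**
> **Output** $\widehat M_\alpha=\sum_{t=1}^nt^\alpha M_t\big/\sum_{t=1}^nt^\alpha$.

The windows are nested. One backward pass and one cumulative sum therefore compute the output in $O(n+k)$ operations.

By convexity, the risk of $\widehat M_\alpha$ is at most the weighted average of the risks of the $M_t$. When these terms are grouped by state, the weights become random and depend on the data. The following lemma is designed for this situation.

**Lemma 1.** *Let $q_m$ be the estimate (6) from the first $m$ terms of an i.i.d. sequence with law $p$ on $k$ symbols. Let $\omega_0,\omega_1,\dots$ be random variables in $[0,1]$, which may depend on the sequence in any way. Then*
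$$\sum_{m\ge0}E\big[\omega_m\mathrm{KL}(p\|q_m)\big]\le5k+36\sum_{j:\,p_j>0}\ \sum_{m>1/p_j}\frac{\|\omega_m\|_2}{m}.$$

The harmonic sum for symbol $j$ begins only at $m=1/p_j$, when that symbol starts to appear. This is the reason for using (6) in place of add-one smoothing.

### 4.1 General Case

#### 4.1.1 A Bound by Hitting Times

Continue the chain beyond time $n$. For $m\ge0$, let $\tau_{i,m}$ be the time of the $(m+1)$-th visit to $i$. Define
$$\omega_{i,m}=(\tau_{i,m}/n)^\alpha\,\mathbf 1\{\tau_{i,m}\le n\},\qquad\beta=\min\{\alpha,1/2\}.$$

**Lemma 2.** *Under Assumption 1, for every $\alpha>0$, every state $i$ and every $p\in(0,1]$,*
$$\sum_{m>1/p}\frac{\|\omega_{i,m}\|_2}{m}\le\frac4\beta+\log\big(1+p\,\pi_i\min\{H_i,n\}\big).$$

**Theorem 1.** *Under Assumption 1, for every $\alpha>0$,*
$$\mathrm{Risk}_n(\widehat M_\alpha,P)\le\frac{\alpha+1}{n}\left[\frac{147Kk}{\beta}+36\sum_{i,j}\log\big(1+\pi_iP_{ij}\min\{H_i,n\}\big)\right].$$

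**Remark.** The transition $i\to j$ occurs at long-run rate $\pi_iP_{ij}$, and $H_i$ is the mean wait for state $i$. Their product measures how many such transitions arrive in one burst. Each transition costs the logarithm of this burst size, rather than the logarithm of its total count.

#### 4.1.2 A Bound by the Spectral Gap

A single transition, such as a self-loop, can have burst size of order $1/\gamma$. The next lemma shows that most transitions have much smaller bursts.

**Lemma 3.** *Under Assumption 1, if $\gamma(P)\ge\gamma>0$, then*
$$\sum_{i,j}\sqrt{\pi_iP_{ij}H_i}\le\sqrt2\,Kk+K\sqrt{8/\gamma}.$$

**Theorem 2.** *Under Assumption 1, if $\gamma(P)\ge\gamma>0$, then for every $\alpha>0$,*
$$\mathrm{Risk}_n(\widehat M_\alpha,P)\le\frac{(\alpha+1)Kk}{n}\left[\frac{200}{\beta}+36\log\Big(1+\min\Big\{\frac n{Kk},\frac1{\gamma k^2}\Big\}\Big)\right].$$

**Remark.** Any fixed $\alpha>0$, for instance $\alpha=1/2$, works for all $\gamma$ at once. The choice $\alpha=0$ fails. Consider simple random walk on a triangle, which has no self-loops and has absolute gap $1/2$. Each $M_t$ puts mass at least $1/(3t)$ on the current state. Hence $\widehat M_0$ has risk at least $(\log n)/(3n)$, while every fixed $\alpha>0$ gives $O(1/n)$.

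### 4.2 First-Order Case

Let $R_{k,n}(\gamma)$ be the minimax value of (1) over irreducible chains on $[k]$ with $\gamma(P)\ge\gamma$. Let $R^{\rm rev}_{k,n}(\gamma)$ be the minimax value over irreducible reversible chains with absolute gap at least $\gamma$. The latter is the quantity studied by Han, Jana and Wu (2023).

#### 4.2.1 A Hard Family

For an integer $h\ge1$, let $\mathcal C=[h]\times\{-1,1\}$. For a symmetric matrix $\theta\in[-\frac12,\frac12]^{h\times h}$, define
$$T_\theta\big((u,\sigma),(v,\sigma')\big)=\frac{1+\sigma\sigma'\theta_{uv}}{2h}.$$
This is a symmetric stochastic matrix on $\mathcal C$. We draw the entries $\theta_{uv}$, $u\le v$, independently with density $\mu(x)=30(1/4-x^2)^2$.

**Lemma 4.** *Given $\theta$, suppose we observe finitely many independent stationary trajectories of $T_\theta$, of prescribed lengths and with $N$ transitions in total. Let $\xi$ be the final state of the last trajectory. For every $\rho\in[1/2,1]$ and every nonnegative vector $q$ computed from the observations and independent randomness,*
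$$E\sum_{y\in\mathcal C}\Big(\sqrt{\rho\,T_\theta(\xi,y)}-\sqrt{q(y)}\Big)^2\ge\frac{h^2}{1000\,(h^2+N)}.$$

#### 4.2.2 Minimax Rate

**Theorem 3.** *There are universal constants $c,C>0$ such that, for $3\le k\le\sqrt n$ and $0<\gamma\le1/2$,*
$$c\,\phi\le R^{\rm rev}_{k,n}(\gamma)\le R_{k,n}(\gamma)\le C\phi,\qquad\phi=\frac{k^2}{n}\log\Big(e+\frac{\min\{n,1/\gamma\}}{k^2}\Big).$$
*Algorithm 1 with $\alpha=1/2$ attains the upper bound.*

**Remark.** The parametric rate holds exactly when $\min\{n,1/\gamma\}=O(k^2)$. For fixed $k\ge3$ the risk is $\Theta(n^{-1}\log\min\{n,1/\gamma\})$, in contrast to the double logarithm for two states. Taking $\gamma\le1/n$ recovers the gap-free rate.

**Remark.** The add-one estimator does not attain this rate. Let $k$ be large, $n=k^3$ and $\gamma=k^{-2}$. At each step, let the chain redraw its state uniformly with probability $\gamma$ and otherwise stay in place. This chain is reversible with absolute gap $\gamma$.

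For each $m\le k^2$, with probability $\Omega(\gamma)$ the last redraw occurred $m$ steps ago and produced a state not seen before. The add-one estimator then gives probability $(k-1)/(m+k)$ to moving, while the true probability is at most $k^{-2}$. By (4) its loss is $\Omega(k/(m+k))$. Summing over $m$ gives risk $\Omega((k^2/n)\log k)$, whereas $\phi=O(k^2/n)$.

### 4.3 Higher-Order Case

For a stationary chain of order $r$ on $[k]$, the contexts $(X_{t-r+1},\dots,X_t)$ form a first-order chain. We consider processes for which this context chain, restricted to contexts of positive probability, is irreducible with gap at least $\gamma$. Let $R^{(r)}_{k,n}(\gamma)$ be the minimax Kullback–Leibler risk for estimating the conditional law of $X_{n+1}$ given $X_1,\dots,X_n$.

**Theorem 4.** *Let $r\ge2$, $k\ge4$, $k^{r+1}\le n$ and $0<\gamma\le1/(64r)$. Then*
$$c_r\phi_r\le R^{(r)}_{k,n}(\gamma)\le C\phi_r,\qquad\phi_r=\frac{k^{r+1}}{n}\log\Big(e+\min\Big\{\frac n{k^{r+1}},\frac1{\gamma k^2}\Big\}\Big),$$
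*where $C$ is universal and $c_r>0$ depends only on $r$.*

**Remark.** The model has about $k^{r+1}$ parameters, yet the threshold remains $1/k^2$. The hard instance uses $r-1$ symbols of memory as a key that selects one of many first-order chains. Each of these must be learned separately.

## 5 Conclusion

We have determined the minimax risk of predicting a stationary Markov chain as a joint function of the sample size, the number of states and the spectral gap. A single predictor, based on polynomially increasing weights over window lengths, is optimal for all $\gamma\le1/2$, for both reversible and non-reversible chains. We have not optimized the constants, and we do not determine the sharp dependence on the order $r$. Non-stationary initial laws are also left open.

## Appendix A. Proof of Lemma 1

*Proof.* Symbols with $p_j=0$ are omitted from all sums. The term $m=0$ is at most $\log k\le k$.

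Fix $m\ge1$. Let $N_j$ be the counts, let $s_m$ be the number of distinct symbols, and put $\lambda_j=mp_j$. By (6),
$$\mathrm{KL}(p\|q_m)\le\log\Big(1+\frac{s_m}m\Big)+\sum_{N_j\ge1}p_j\log\frac{\lambda_j}{N_j}+\sum_{N_j=0}p_j\log\frac{k\lambda_j}{s_m}.$$
The first term is at most $\sum_{N_j\ge1}1/m$. For the second, $\log x\le x-1$ gives
$$\sum_{N_j\ge1}p_j\log\frac{\lambda_j}{N_j}\le\frac1m\sum_{N_j\ge1}\Big[\frac{(N_j-\lambda_j)^2}{N_j}+\lambda_j-N_j\Big]\le\frac1m\sum_{N_j\ge1}\frac{(N_j-\lambda_j)^2}{N_j},$$
because $\sum_{N_j\ge1}\lambda_j\le m=\sum_jN_j$. Hence $\mathrm{KL}(p\|q_m)\le\sum_jA_{j,m}+B_m$, with the nonnegative terms
$$A_{j,m}=\frac{\mathbf 1\{N_j\ge1\}}m\Big(1+\frac{(N_j-\lambda_j)^2}{N_j}\Big),\qquad B_m=\sum_{N_j=0}p_j\Big(\log\frac k{s_m}+mp_j\Big).$$

(i) *The terms $B_m$.* The sum $\sum_{N_j=0}p_j$ is the conditional probability that draw $m+1$ is a new symbol. For each $s$, there is at most one $m$ at which $s_m=s$ and the next draw is new. Therefore
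$$\sum_{m\ge1}EB_m\le\sum_{s=1}^k\log\frac ks+\sum_j\sum_{m\ge1}mp_j^2(1-p_j)^m=\log\frac{k^k}{k!}+\sum_j(1-p_j)\le2k.$$

(ii) *The terms $A_{j,m}$ with $m\le1/p_j$.* If $N_j\ge1$, then $0\le N_j-\lambda_j\le N_j$. Thus $A_{j,m}\le2N_j/m$ and $EA_{j,m}\le2p_j$. These terms contribute at most $2$ for each $j$, and at most $2k$ in total.

(iii) *The terms $A_{j,m}$ with $m>1/p_j$.* Drop the index $j$. Let $N'\sim\mathrm{Bin}(m+2,p)$ and $\lambda'=(m+2)p\ge1$. For $l\ge1$,
$$\frac{\Pr(N=l)}{l^2}\le\frac{6\Pr(N=l)}{(l+1)(l+2)}=\frac{6\Pr(N'=l+2)}{(m+1)(m+2)p^2}\le\frac{9\Pr(N'=l+2)}{\lambda'^2}.$$
The binomial fourth moment satisfies $E(N'-\lambda')^4\le3\lambda'^2+\lambda'\le4\lambda'^2$. Since $N'-2-\lambda=(N'-\lambda')-2(1-p)$, we obtain $\|N'-2-\lambda\|_4\le(2+\sqrt2)\sqrt{\lambda'}$. Consequently
$$E\Big[\mathbf 1\{N\ge1\}\frac{(N-\lambda)^4}{N^2}\Big]\le\frac{9\,E(N'-2-\lambda)^4}{\lambda'^2}\le9(2+\sqrt2)^4\le35^2.$$
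So $\|A_{j,m}\|_2\le36/m$, and Cauchy–Schwarz gives $E[\omega_mA_{j,m}]\le36\|\omega_m\|_2/m$.

Using $\omega_m\le1$ in the remaining terms and adding the contributions proves the lemma. ∎

## Appendix B. Proof of Lemma 2

*Proof.* Put $\nu=n\pi_i$ and $m_0=\pi_i\min\{H_i,n\}\le\nu$. We split the sum into three ranges.

(i) $1/p<m\le m_0$. Using $\omega_{i,m}\le1$, this range contributes at most $1+\log(1+pm_0)$.

(ii) $m_0<m\le\nu$. This range is empty unless $H_i<n$, and in that case $H_i<m/\pi_i$. By the strong Markov property and Kac's formula,
$$E\tau_{i,m}=1+H_i+m/\pi_i\le3m/\pi_i.$$
We have $\omega_{i,m}^2\le(\tau_{i,m}/n)^{2\beta}$ and $2\beta\le1$. Jensen's inequality therefore gives $\|\omega_{i,m}\|_2\le(3m/\nu)^\beta$. The contribution is at most
$$\frac{3^\beta}{\nu^\beta}\sum_{1\le m\le\nu}m^{\beta-1}\le\frac{3^\beta}\beta\le\frac2\beta.$$

(iii) $m>\nu$. The number of visits to $i$ by time $n$ has mean $\nu$. Markov's inequality gives $\|\omega_{i,m}\|_2^2\le\Pr(\tau_{i,m}\le n)\le\nu/m$. With $m_1=\lfloor\nu\rfloor+1$, the contribution is at most
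$$\sqrt\nu\sum_{m\ge m_1}m^{-3/2}\le3\sqrt{\nu/m_1}\le3.$$

Finally, $4+2/\beta\le4/\beta$ because $\beta\le1/2$. ∎

## Appendix C. Proof of Theorem 1

*Proof.* Let $M_t'$ be the estimate (6) formed from the successors of the earlier occurrences of $X_t$ in $X_1,\dots,X_t$. By stationarity, $(X_n,M_t)$ and $(X_t,M_t')$ have the same law. Convexity of the divergence and the bound $\sum_{t\le n}t^\alpha\ge n^{\alpha+1}/(\alpha+1)$ give
$$\mathrm{Risk}_n(\widehat M_\alpha,P)\le\frac{\alpha+1}n\,E\sum_{t=1}^n\Big(\frac tn\Big)^\alpha\mathrm{KL}\big(P(X_t,\cdot)\|M_t'\big).$$

Each time $t$ equals $\tau_{i,m}$ for exactly one pair $(i,m)$. At that time $M_t'$ equals $q_{i,m}$, the estimate from the first $m$ successors of $i$. So the right-hand side equals
$$\frac{\alpha+1}n\sum_i\sum_{m\ge0}E\big[\omega_{i,m}\mathrm{KL}(P(i,\cdot)\|q_{i,m})\big].$$

By recurrence and the strong Markov property, the successors $X_{\tau_{i,0}+1},X_{\tau_{i,1}+1},\dots$ are i.i.d. with law $P(i,\cdot)$. Apply Lemma 1, and then Lemma 2 with $p=P_{ij}$. For each $i$, the sum over $m$ is at most
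$$5k+\frac{144k}\beta+36\sum_j\log\big(1+\pi_iP_{ij}\min\{H_i,n\}\big).$$
Summing over at most $K$ states and using $5\le3/\beta$ finishes the proof. ∎

## Appendix D. Proof of Lemma 3

*Proof.* If there is only one state, the sum is zero. Otherwise $H_i>0$ for every $i$. Put $\mathcal L=I-P$ and
$$G=\gamma(\gamma I+\mathcal L)^{-1}=\frac\gamma{1+\gamma}\sum_{t\ge0}\frac{P^t}{(1+\gamma)^t}.$$
The matrix $G$ is stochastic, preserves $\pi$, and satisfies $I-G=G\mathcal L/\gamma$.

Fix $i$. We have $\mathcal Lg_i(j)=1$ for $j\ne i$, and $\mathcal Lg_i(i)\le0$. Hence $(I-G)g_i\le1/\gamma$ pointwise. Let $f=g_i-H_i$. Since $g_i\ge0$,
$$\langle f,(I-G)f\rangle_\pi=\langle g_i,(I-G)g_i\rangle_\pi\le H_i/\gamma.$$

The function $u=Gf$ has mean zero, and $f=u+\mathcal Lu/\gamma$. Definition 1 gives $\|\mathcal Lu\|_\pi\ge\gamma\|u\|_\pi$, so
$$\|f\|_\pi^2=\|u\|_\pi^2+\frac2\gamma\langle u,\mathcal Lu\rangle_\pi+\frac{\|\mathcal Lu\|_\pi^2}{\gamma^2}\ge2\|u\|_\pi^2+\frac2\gamma\langle u,\mathcal Lu\rangle_\pi=2\langle f,Gf\rangle_\pi.$$
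The last two displays imply $\mathrm{Var}_\pi(g_i)=\|f\|_\pi^2\le2H_i/\gamma$.

Let $S_i=\{j:g_i(j)\le H_i/2\}$. Chebyshev's inequality gives
$$H_i\,\pi(S_i)\le8/\gamma.\tag{7}$$

If $j\notin S_i$, then (3) gives $\pi_iP_{ij}H_i\le2\pi_iP_{ij}g_i(j)\le2$. At most $Kk$ pairs have $P_{ij}>0$, so these pairs contribute at most $\sqrt2Kk$.

For the remaining pairs, we use Cauchy–Schwarz, the identity $\sum_i\pi_iP_{ij}=\pi_j$, and (7):
$$\sum_i\sum_{j\in S_i}\sqrt{\frac{\pi_iP_{ij}}{\pi_j}}\sqrt{\pi_jH_i}\le\Big(\sum_{i,j}\frac{\pi_iP_{ij}}{\pi_j}\Big)^{1/2}\Big(\sum_iH_i\pi(S_i)\Big)^{1/2}\le\sqrt K\sqrt{8K/\gamma}.$$
Adding the two contributions proves the lemma. ∎

## Appendix E. Proof of Theorem 2

*Proof.* Let $\Sigma$ be the sum of logarithms in Theorem 1. It has at most $Kk$ nonzero terms, which we pad with zeros to exactly $Kk$ terms. Since $\sum_{i,j}\pi_iP_{ij}=1$, concavity gives
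$$\Sigma\le Kk\log\big(1+n/(Kk)\big).$$

Next, use $\log(1+x)\le2\log(1+\sqrt x)$, concavity, and Lemma 3:
$$\Sigma\le2Kk\log\Big(1+\sqrt2+\frac{\sqrt{8/\gamma}}k\Big)\le Kk\log\Big(12+\frac{16}{\gamma k^2}\Big).$$

Together these give
$$\Sigma\le Kk\Big[\log16+\log\Big(1+\min\Big\{\frac n{Kk},\frac1{\gamma k^2}\Big\}\Big)\Big].$$
Substitute this in Theorem 1 and use $36\log16\le100\le50/\beta$. ∎

## Appendix F. Proof of Lemma 4

*Proof.* We may condition on the independent randomness. The state $\xi$ is uniform under every $\theta$, so conditioning on $\xi=(u,\sigma)$ leaves the prior unchanged.

Since $T_\theta$ is symmetric, the trajectories read backwards are then independent chains with kernel $T_\theta$. One starts from $\xi$, and the others start from the uniform law. Apart from $\xi$ itself, each observed state has a first coordinate that is uniform on $[h]$.

Fix $v\in[h]$, and condition on all entries of $\theta$ other than $\theta_{uv}=\theta_{vu}$. The Fisher information for $\theta_{uv}$ is the sum of the expected conditional informations of the $N$ transitions. A transition from a state with first coordinate $u$ or $v$ carries
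$$\frac1{2h}\Big(\frac1{1+\theta_{uv}}+\frac1{1-\theta_{uv}}\Big)\le\frac4{3h}.$$
Other transitions carry none. Hence $\mathcal I\le\frac4{3h}(1+2N/h)$.

The prior has $\int(\mu')^2/\mu=480\int_{-1/2}^{1/2}x^2\,dx=40$. By (5), every estimator $\hat\theta_v$ satisfies
$$E\big[(\hat\theta_v-\theta_{uv})^2\mid\xi=(u,\sigma)\big]\ge\frac3{124}\cdot\frac{h^2}{h^2+N}.$$

Let $y=(v,\sigma)$, and take $\hat\theta_v$ to be $2hq(y)/\rho-1$ clipped to $[-\frac12,\frac12]$. Then
$$\Big(\sqrt{\rho T_\theta(\xi,y)}-\sqrt{q(y)}\Big)^2\ge\frac\rho{2h}\Big(\sqrt{1+\theta_{uv}}-\sqrt{1+\hat\theta_v}\Big)^2\ge\frac{(\hat\theta_v-\theta_{uv})^2}{24h}.$$
Sum over the $h$ values of $v$ and average over $\xi$. The claim follows because $24\cdot124/3=992\le1000$. ∎

## Appendix G. Proof of Theorem 3

*Proof.* The upper bound is Theorem 2 with $K=k$. The middle inequality holds because the gap of a reversible chain is at least its absolute gap.

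*Construction.* Let $h=\lfloor(k-1)/2\rfloor$, so that $k/4\le h\le k/2$. Split the states into $\mathcal C$ and a set $\mathcal Z$ of size one or two. Let $a,b\in(0,1/2]$. For $z,z'\in\mathcal Z$ and $y,y'\in\mathcal C$, define
$$P_{zz'}=\frac{1-a}{|\mathcal Z|},\qquad P_{zy}=\frac a{2h},\qquad P_{yz}=\frac b{|\mathcal Z|},\qquad P_{yy'}=(1-b)T_\theta(y,y').$$
All entries are positive. The chain is reversible for the law that spreads mass $b/(a+b)$ uniformly on $\mathcal Z$ and mass $a/(a+b)$ uniformly on $\mathcal C$.

Its spectrum is read off from three invariant subspaces:

- On functions constant on each block, the eigenvalues are $1$ and $1-a-b$.
- On functions supported on $\mathcal Z$ with sum zero, $P$ vanishes.
- On functions supported on $\mathcal C$ with sum zero, $P$ acts as a $2h\times2h$ matrix with entries at most $1/(4h)$ in absolute value. Its norm there is at most $1/2$.

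So the absolute gap is at least $\min\{a+b,1/2\}$.

*Reduction to Lemma 4.* The pattern $(\mathbf 1\{X_t\in\mathcal C\})_{t\le n}$ is a two-state chain whose law does not involve $\theta$. Given the pattern, the runs inside $\mathcal C$ are independent stationary trajectories of $T_\theta$, and the states in $\mathcal Z$ are independent noise.

Suppose the pattern ends in $\mathcal C$ and has $N$ transitions within $\mathcal C$. By (4) and Lemma 4 with $\rho=1-b$, every predictor has conditional Bayes risk at least $h^2/(1000(h^2+N))$. We apply this with two choices of $(a,b)$.

(i) Take $a=b=1/2$. The absolute gap is at least $1/2\ge\gamma$. The pattern ends in $\mathcal C$ with probability $1/2$, and $h^2+N\le2n$. Hence
$$R^{\rm rev}_{k,n}(\gamma)\ge\frac{h^2}{4000n}.$$

(ii) Put $\ell=\min\{n,1/\gamma\}\ge2$, and take $a=1/n$ and $b=1/\ell$. The absolute gap is at least $\gamma$. Let $t_0=\min\{\lfloor\ell\rfloor,n-1\}\ge\ell/2$. For $1\le t\le t_0$, the probability that exactly the last $t$ states lie in $\mathcal C$ is
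$$\frac b{a+b}(1-a)^{n-t-1}a(1-b)^{t-1}\ge\frac1{2e^2n}\ge\frac1{15n}.$$
This pattern has $N=t-1$. Therefore
$$R^{\rm rev}_{k,n}(\gamma)\ge\frac1{15000n}\sum_{N=0}^{t_0-1}\frac{h^2}{h^2+N}\ge\frac{h^2}{15000n}\log\Big(1+\frac{t_0}{h^2}\Big)\ge\frac{h^2}{15000n}\log\Big(1+\frac\ell{k^2}\Big).$$

Combine (i) and (ii) using $h\ge k/4$ and $\log(e+x)\le2\max\{1,\log(1+x)\}$. ∎

## Appendix H. Proof of Theorem 4

*Proof.* The context chain satisfies Assumption 1 with $K=k^r$, and we observe $n-r+1\ge n/2$ of its states. Predicting the next context is the same as predicting the next symbol. Theorem 2 thus gives the upper bound.

*Construction.* Let $h=\lfloor(k-1)/3\rfloor\ge k/6$. We use a symbol $0$, the set $\mathcal C$, and a disjoint set $\mathcal D$ of size $h$. A *key* is a word $d\in\mathcal D^{r-1}$, so there are $Q=h^{r-1}$ keys. Each key has an independent matrix $\theta^d$ drawn from the prior of Section 4.2.1. Fix $0<b\le1/2$ and $0<a\le b/(32r)$.

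From the context $0^r$, the process emits $0$ with probability $1-a$. Otherwise it emits a *burst*
$$d\ y_1\ d\ y_2\ d\ \cdots\ y_J\ d\ 0^r.$$
Here $d$ is a uniform key, $J\ge1$ is an independent geometric variable with mean $1/b$, and $y_1,y_2,\dots$ is a stationary trajectory of $T_{\theta^d}$.

This process has order $r$, as the following rules for the other contexts show:

- A context consisting of zeros followed by part or all of a key emits a uniform symbol of $\mathcal D$ or of $\mathcal C$, respectively.
- A context $(y,d)$ emits $0$ with probability $b$, and otherwise draws from $T_{\theta^d}(y,\cdot)$.
- Any other context without zeros repeats its oldest symbol.
- A context that ends in $0$ and differs from $0^r$ emits $0$.

The context chain is irreducible on the contexts reachable from $0^r$. Denote its kernel by $P$ and its stationary law by $\pi$.

*Spectral gap.* A burst has mean length $2r-1+r/b\le2r/b$. The mean return time to $0^r$ is therefore at most $1+2ra/b\le2$, so $\pi(0^r)\ge1/2$.

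From any context, the mean time to reach $0^r$ is also at most $2r/b$. Put $t_1=\lceil8r/b\rceil\le9r/b$. For every context $x$, Markov's inequality gives
$$P^{t_1}(x,0^r)\ge\tfrac34(1-at_1)\ge\tfrac34\cdot\tfrac{23}{32}\ge\tfrac12.$$
Thus $P^{t_1}(x,\cdot)=\frac12\delta_{0^r}+\frac12V(x,\cdot)$ for a stochastic matrix $V$, and stationarity gives $\pi V\le2\pi$. For mean-zero $f$,
$$\|P^{t_1}f\|_\pi^2=\tfrac14\mathrm{Var}_\pi(Vf)\le\tfrac14(\pi V)(f^2)\le\tfrac12\|f\|_\pi^2.$$
By (2), $\gamma(P)\ge(1-2^{-1/2})/t_1\ge b/(32r)$.

*Reduction to Lemma 4.* Extend the stationary process to all integer times. Let $\mathcal E_t$ be the event that the current burst has emitted exactly $d\,y_1\,d\cdots y_{t+1}\,d$ by time $n$. Then
$$\Pr(\mathcal E_t)=\pi(0^r)\,a(1-b)^t\ge\tfrac a2(1-b)^t.$$

On $\mathcal E_t$, let $N_1$ count the transitions $y_l\to y_{l+1}$ observed in $X_1,\dots,X_n$ that belong to earlier bursts with the current key. The current key is uniform and independent of the earlier history. Moreover, the preceding excursions from $0^r$ are i.i.d., each is a burst with probability $a$, and only the latest $n$ of them can meet the observation window. Hence
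$$E[N_1\mid\mathcal E_t]\le n/Q,\qquad\Pr(N_1>0\mid\mathcal E_t)\le na/Q.\tag{8}$$

Reveal to the predictor the whole current burst up to time $n$. Also reveal the entire past with its $\mathcal C$-symbols masked. The law of this masked sequence does not involve the matrices $\theta^d$. Given the masked sequence, the observed $\mathcal C$-symbols with the current key form independent stationary trajectories with $t+N_1$ transitions in total. Those with other keys are independent noise. By (4) and Lemma 4, the Bayes risk is at least
$$\sum_{t\ge0}\frac a2(1-b)^t\,E\Big[\frac{h^2}{1000(h^2+t+N_1)}\ \Big|\ \mathcal E_t\Big].\tag{9}$$

(i) Take $b=1/2$ and $a=1/(64r)$. The gap is at least $1/(64r)\ge\gamma$. Keep only the term $t=0$ in (9). Jensen's inequality, (8) and $Qh^2\le n$ give
$$R^{(r)}_{k,n}(\gamma)\ge\frac{Qh^2}{256000\,rn}.$$

(ii) Put $\ell=\min\{n/Q,1/\gamma\}$ and suppose $\ell\ge64r$. Take $b=32r/\ell$ and $a=Q/(2n)$. These values are admissible, and the gap is at least $1/\ell\ge\gamma$. By (8), $N_1=0$ with conditional probability at least $1/2$. Also $(1-b)^t\ge1/4$ for $t\le1/b$. So (9) gives
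$$R^{(r)}_{k,n}(\gamma)\ge\frac{Qh^2}{32000\,n}\log\Big(1+\frac\ell{32rh^2}\Big)\ge\frac{Qh^2}{32000\cdot32r\,n}\log\Big(1+\frac\ell{h^2}\Big).$$

Finally, $Qh^2\ge(k/6)^{r+1}$ and $\ell/h^2\ge\min\{n/k^{r+1},1/(\gamma k^2)\}$. If $\ell\ge64r$, then (i) and (ii) together give the lower bound. If $\ell<64r$, the logarithm in $\phi_r$ is at most $\log(e+64r)$, and (i) alone suffices. ∎
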